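\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\title{Internal Regret without the Number of Actions\\ conditional bounds and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\cA{\mathcal{A}}\newcommand\cN{\mathcal{N}}\newcommand\cS{\mathcal{S}}\newcommand\cL{\mathcal{L}}
\newcommand\R{\mathbb{R}}\newcommand\N{\mathbb{N}}\newcommand\E{\mathbb{E}}\renewcommand\P{\mathbb{P}}
\newcommand\one{\mathbf{1}}\newcommand\bfm{\mathbf{m}}
\newcommand\qed{\hfill$\blacksquare$\par\bigskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
A player repeatedly chooses one of $A$ actions against Nature, with payoffs in $[0,1]$ and full monitoring. His conditional regret at an action is what he would have gained by replacing it, each time it was played, by the best fixed alternative. Internal regret is the largest of these quantities. Its minimax order after $n\geq A^2$ stages was known to lie between $\sqrt n$ and $\sqrt{n\log A}$. We give an explicit approachability strategy whose expected internal regret is at most $3.5\sqrt n$, whatever $A$ is.

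A second strategy ensures, at any given stage $n$ and with probability $1-\delta$, that every action played $N$ times has conditional regret $O\big(\sqrt{N\log(en/(\delta N))}\big)$. We then determine, up to universal constants and for all $n$ and $A\geq 2$, the minimax value of every symmetric norm of the vector of conditional regrets. When $n\geq A^2$, the second strategy is optimal for all these norms at once. The lower bounds concern the actions actually played, against a Nature who observes the past ones.
\end{abstract}

\subsection*{Introduction}

Consider a player who, stage after stage, picks one of $A$ actions while Nature assigns a payoff in $[0,1]$ to each of them. After $n$ stages, he can look back at the stages where he used a given action and compute how much the best alternative would have added on those stages. This is his \textsl{conditional regret} at that action. The largest conditional regret is the \textsl{internal regret} of Foster \& Vohra~\cite{FV97,FV99} and Hart \& Mas-Colell~\cite{HM00}. Their sum is the \textsl{swap regret} of Blum \& Mansour~\cite{BM07}. Strategies that keep these quantities small are the usual way to obtain calibrated forecasts and correlated equilibria.

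\medskip

Such strategies can be derived from the approachability theorem of Blackwell~\cite{Bla56}: the player follows an invariant measure of a matrix built from his past regrets. The Euclidean potential gives an internal regret of order $\sqrt{An}$. The exponential potential gives $\sqrt{n\log A}$, see Cesa-Bianchi \& Lugosi~\cite{CL03,CL06}, Stoltz \& Lugosi~\cite{SL05} and Blum \& Mansour~\cite{BM07}. Cycling through the actions gives $\lceil n/A\rceil$, which is at most of order $\sqrt n$ when $n\leq A^2$. For longer horizons the known lower bound, due to Stoltz~\cite{Sto05}, is of order $\sqrt n$. To our knowledge this gap has remained open.

There were good reasons to expect the logarithm to be necessary. Each action is compared with $A-1$ competitors, and this is what makes $\sqrt{n\log A}$ optimal for external regret~\cite{CL06}. Moreover Ito~\cite{Ito20}, improving on~\cite{BM07}, proved in a range of horizons that the swap regret of the actions actually played can be forced to be of order $\sqrt{An\log A}$. Between the two notions lies the regret against swaps that modify at most $k$ actions. It was studied, for mixed actions, by Lu, Sun \& Zhang~\cite{LSZ25} and by Hait, Li, Luo \& Zhang~\cite{HLLZ25}; the best of these bounds is of order $\sqrt{kn\log A}$.

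\bigskip

Our starting point is the study of approachability, regret and calibration by Perchet~\cite{Per13}. He asks what governs the dimension-dependent factor in rates of approachability (Remark~4.2 there). He finds a calibration problem where this factor disappears (Proposition~4.5), using a regular grid on which each forecast competes only with its neighbors. He also points out (Section~2.1.2) that normalizing the regret of an action by its own number of plays yields a purely asymptotic criterion. We show that the dimension disappears without any geometric assumption, and that it does so action by action, at finite stages.

\bigskip

\textbf{Results and organization of the paper}.

\noindent Section~\ref{SE:Tools} describes the model and the main observation. If the mass leaving an action is spread over many competitors, an invariant measure must be small on most of them. Invariance then allows us to charge the cost of having many competitors to the competitors themselves, and they can afford it because they are seldom played.

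\medskip
Section~\ref{SE:Upper} constructs two strategies, neither of which needs the horizon. The first has expected internal regret at most $3.5\sqrt n$ (Theorem~\ref{TH:Internal}). The second ensures, for each $n$ and with probability at least $1-\delta$, that every action played $N\geq1$ times has conditional regret at most
\[ 100\sqrt{N\log\frac{en}{\delta N}} \]
(Theorem~\ref{TH:Conditional}). The logarithm of the number of competitors is thus replaced by the logarithm of the inverse frequency of the action itself.

\medskip
Section~\ref{SE:Minimax} gives matching lower bounds against an adaptive Nature. For every horizon, every $A\geq2$ and every symmetric norm used to aggregate conditional regrets, either the second strategy or plain cycling is minimax optimal up to a universal constant (Theorem~\ref{TH:Minimax}). For instance, the minimax regret against swaps of at most $k$ actions is of order
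\[ \min\Big\{n,\ k\lceil n/A\rceil,\ \sqrt{nk\log(ek)}\Big\}. \]
Section~\ref{SE:Applications} draws consequences for calibration and correlated equilibria. A lemma on random walks is postponed to the Appendix.

\medskip
Several of our tools are borrowed. Approachability by potentials comes from~\cite{HM01,CL03}, and the use of invariant measures from~\cite{FV99,HM00}. Regularization by a Tsallis entropy is familiar, with an exponent below one, in bandit problems~\cite{AB09,ALT15}. Mixing exponential potentials over learning rates is also standard, see Koolen \& van Erven~\cite{KvE15}. In the lower bound, the device of destroying an action once it has been played too often is due to Blum \& Mansour~\cite{BM07} and Ito~\cite{Ito20}.

\section{Conditional regret and invariant measures}\label{SE:Tools}

\subsection{The model}

The player has a finite action set $\cA$ of cardinality $A\geq2$. At stage $t\geq1$, he chooses $a_t\in\cA$ and Nature chooses $U_t\in[0,1]^A$. Both choices may be random and depend on the history $h^{t-1}=(a_1,U_1,\ldots,a_{t-1},U_{t-1})$, and they are independent given this history. We write $\Delta(\cA)$ for the set of probability distributions on $\cA$ and $y^+=\max\{y,0\}$. Logarithms are natural, and powers of two include $1$.

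\begin{definition}
For $a,b\in\cA$, let $N_n(a)$ be the number of stages $t\leq n$ with $a_t=a$, and let
\[ R_n^a(b)=\sum_{t\leq n\,:\,a_t=a}\big(U_t(b)-U_t(a)\big). \]
The conditional regret at $a$ is $\rho_n(a)=\max_{b\in\cA}R_n^a(b)$. The internal regret is $\|\rho_n\|_\infty$ and the swap regret is $\|\rho_n\|_1$.
\end{definition}
These quantities are cumulative; dividing them by $n$ gives the averages used in~\cite{Per13}. Since $R_n^a(a)=0$, one always has $0\leq\rho_n(a)\leq N_n(a)$.

\subsection{A second use of invariance}

Both strategies compute at each stage a finite family of triples $(a_\alpha,w_\alpha,p_\alpha)$, with $a_\alpha\in\cA$, $w_\alpha>0$ and $p_\alpha\in\Delta(\cA)$. Such a triple is a proposal, of weight $w_\alpha$, to replace $a_\alpha$ by $p_\alpha$. Put $M(a,b)=\sum_{\alpha:a_\alpha=a}w_\alpha p_\alpha(b)$. An \textsl{invariant measure} of the family is an $x\in\Delta(\cA)$ such that
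\begin{equation}\label{EQ:Inv}
\sum_{a\in\cA}x(a)M(a,b)=x(b)\sum_{a\in\cA}M(b,a),\qquad\forall\, b\in\cA .
\end{equation}
These are the stationary distributions of the finite Markov chain with jump rates $M$, so one always exists. To be definite, the player uses the one of least Euclidean norm.

Point i) below is the classical reason for playing an invariant measure: it cancels the first-order variation of a potential. Points ii) and iii) show that invariance also controls the second-order variation.

\begin{lemma}\label{LM:Invariance}
Let $x$ be an invariant measure and $x_\alpha=x(a_\alpha)$. For every $\alpha$ with $x_\alpha>0$, the number
\[ \mu_\alpha=\sum_{b\,:\,p_\alpha(b)>0}\frac{p_\alpha(b)}{\sqrt{x(b)}} \]
is finite and at least $1$. With $\alpha$ ranging over these indices,
\begin{itemize}
\item[i)] $\sum_\alpha w_\alpha x_\alpha\big(\langle p_\alpha,U\rangle-U(a_\alpha)\big)=0$ for every $U\in\R^A$;
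\item[ii)] $\sum_\alpha w_\alpha x_\alpha\mu_\alpha=\sum_\alpha w_\alpha\sqrt{x_\alpha}$;
\item[iii)] $\sum_b p_\alpha(b)^{1-\theta}\leq\mu_\alpha^{2\theta}$ for every $\theta\in(0,1/3]$.
\end{itemize}
\end{lemma}
\textbf{Proof:} If $x_\alpha>0$ and $p_\alpha(b)>0$, the left side of~\eqref{EQ:Inv} is positive, so $x(b)>0$. Hence $\mu_\alpha$ is finite, and $\mu_\alpha\geq1$ because $x(b)\leq1$.

Multiplying~\eqref{EQ:Inv} by $U(b)$ and summing over $b$ gives
\[ \sum_\alpha w_\alpha x_\alpha\langle p_\alpha,U\rangle=\sum_\alpha w_\alpha x_\alpha U(a_\alpha), \]
which is i). Point ii) is the same identity for the vector equal to $1/\sqrt{x(b)}$ on the support of $x$ and to $0$ elsewhere. For iii), write on the support of $p_\alpha$
\[ p_\alpha(b)^{1-\theta}=p_\alpha(b)^{1-3\theta}\left(\frac{p_\alpha(b)}{\sqrt{x(b)}}\right)^{2\theta}x(b)^\theta . \]
The three exponents are non-negative and add up to one, so H\"older's inequality applies. \qed

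\subsection{A smooth maximum}

For $\theta\in(0,1/3]$ and $z\in\R^A$, define
\[ F_\theta(z)=\max_{p\in\Delta(\cA)}\Big\{\langle p,z\rangle-\Psi_\theta(p)\Big\},\qquad\text{where}\quad \Psi_\theta(p)=\frac{1}{\theta(1+\theta)}\sum_{b\in\cA}p(b)^{1+\theta}. \]
The maximizer is unique and is denoted by $p_\theta(z)$. Its coordinates are $\big(\theta(z(b)-\nu)^+\big)^{1/\theta}$, where the real number $\nu$ is chosen so that they sum to one. The mapping $F_\theta$ is $1$-Lipschitz for the supremum norm, and it approximates the maximum with an error that does not depend on $A$:
\begin{equation}\label{EQ:Sandwich}
\max_b z(b)-\frac1{\theta(1+\theta)}\leq F_\theta(z)\leq\max_b z(b).
\end{equation}

\begin{lemma}\label{LM:Smooth}
Let $p=p_\theta(z)$ and let $u\in\R^A$ satisfy $\max_b u(b)-\min_b u(b)\leq\eta$. Then
\[ F_\theta(z+u)\leq F_\theta(z)+\langle p,u\rangle+\frac{\eta^2}{2}\sum_{b\in\cA}p(b)^{1-\theta}. \]
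\end{lemma}
\textbf{Proof:} Fix $q\in\Delta(\cA)$ and put $\delta_b=(p(b)-q(b))^+$. The mapping $\Psi_\theta$ is continuously differentiable on the closed simplex, and optimality of $p$ gives $\langle z-\nabla\Psi_\theta(p),q-p\rangle\leq0$. Therefore
\[ \langle q,z\rangle-\Psi_\theta(q)\leq F_\theta(z)-\Big(\Psi_\theta(q)-\Psi_\theta(p)-\langle\nabla\Psi_\theta(p),q-p\rangle\Big). \]
The last bracket is a sum of non-negative terms, one for each coordinate. The second derivative of $y^{1+\theta}/(\theta(1+\theta))$ is $y^{\theta-1}$, which is decreasing. So the term of a coordinate with $\delta_b>0$ is at least $p(b)^{\theta-1}\delta_b^2/2$. On the other hand,
\[ \langle q-p,u\rangle=\sum_b\big(p(b)-q(b)\big)\Big(\max_{b'}u(b')-u(b)\Big)\leq\eta\sum_b\delta_b. \]
Adding up,
\[ \langle q,z+u\rangle-\Psi_\theta(q)\leq F_\theta(z)+\langle p,u\rangle+\sum_{b\,:\,\delta_b>0}\Big(\eta\delta_b-\frac12p(b)^{\theta-1}\delta_b^2\Big), \]
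and each term of the last sum is at most $\eta^2p(b)^{1-\theta}/2$. \qed

\section{Using approachability to get dimension-free regret}\label{SE:Upper}

\subsection{Internal regret}

We first approach the negative orthant with a potential that is Euclidean across the rows of the regret matrix and a smooth maximum within each row. For $t\geq1$, let $\lambda_t=\frac23\sqrt t$ and
\[ \Phi_t(z)=\lambda_tF_{1/3}(z/\lambda_t)=\max_{p\in\Delta(\cA)}\Big\{\langle p,z\rangle-\frac32\sqrt t\sum_bp(b)^{4/3}\Big\}. \]
At stage $t$, the player computes for each action
\[ w_a=\Phi_t(R_{t-1}^a)^+\qquad\text{and}\qquad p_a=p_{1/3}(R_{t-1}^a/\lambda_t). \]
He draws $a_t$ from an invariant measure $x$ of the triples $(a,w_a,p_a)$ with $w_a>0$.

\begin{theorem}\label{TH:Internal}
For every $A$, every strategy of Nature and every $n\geq1$, this strategy ensures that
\[ \E\Big[\max_{a,b\in\cA}R_n^a(b)\Big]\leq\frac72\sqrt n . \]
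\end{theorem}
\textbf{Proof:} Let $Y_0=0$ and $Y_t=\sum_a\big(\Phi_t(R_t^a)^+\big)^2$. Since $\Phi_t$ is non-increasing in $t$ and $\Phi_1(0)\leq0$, the weights used at stage $t$ satisfy $\sum_aw_a^2\leq Y_{t-1}$.

If $a_t=a$, only row $a$ changes, and $X_a=\Phi_t(R_t^a)-\Phi_t(R_{t-1}^a)$ satisfies $|X_a|\leq1$. When $w_ax(a)>0$, Lemma~\ref{LM:Smooth}, Lemma~\ref{LM:Invariance}~iii) and the fact that $\mu_a\geq1$ give
\[ X_a\leq\langle p_a,U_t\rangle-U_t(a)+\frac{\mu_a}{2\lambda_t}. \]
For all real numbers $y$ and $X$, one has $((y+X)^+)^2\leq(y^+)^2+2y^+X+X^2$. Points i) and ii) of Lemma~\ref{LM:Invariance}, and then the Cauchy--Schwarz inequality, yield
\[ \E\big[Y_t\,\big|\,h^{t-1},U_t\big]\leq\sum_aw_a^2+\frac1{\lambda_t}\sum_aw_a\sqrt{x(a)}+1\leq Y_{t-1}+\frac{\sqrt{Y_{t-1}}}{\lambda_t}+1 . \]
If $\E[Y_{t-1}]\leq4(t-1)$, then $\E[\sqrt{Y_{t-1}}]\leq2\sqrt t=3\lambda_t$, so $\E[Y_t]\leq4t$. This inequality therefore holds for every $t$. Finally, \eqref{EQ:Sandwich} gives $\rho_n(a)\leq\sqrt{Y_n}+\frac32\sqrt n$ for every $a$. \qed

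\begin{remark}
External and internal regret minimization both consist in approaching a negative orthant in supremum norm, with payoffs whose coordinates lie in $[-1,1]$. For long horizons, the first problem requires a factor $\sqrt{\log A}$ and the second requires none. With regard to the question of Perchet recalled in the introduction, the dimension-dependent factor cannot be read from the target set and the size of payoffs alone.
\end{remark}

\subsection{Regret conditional on each action}

We now adapt the bound to the number of times each action is played.

\begin{theorem}\label{TH:Conditional}
There exists a strategy $\sigma^*$ with the following property. For every strategy of Nature and every $n\geq1$, there is a random variable $\Lambda_n\geq0$ such that $\P(\Lambda_n>u)\leq e^{-u}$ for all $u\geq0$ and, for every action with $N_n(a)\geq1$,
\[ \rho_n(a)\leq100\sqrt{N_n(a)\left(\log\frac{en}{N_n(a)}+\Lambda_n\right)} . \]
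\end{theorem}
In particular, $\Lambda_n$ can be replaced by $\log(1/\delta)$ with probability at least $1-\delta$. By the Borel--Cantelli lemma, $\sigma^*$ is internally consistent.

\bigskip

The strategy keeps a collection of \textsl{accounts}. An account is a triple $\alpha=(a,m,s)$, where $a\in\cA$ and $m,s$ are powers of two with $36s\leq m$. It monitors the plays of $a$ numbered $m+1$ to $2m$, and $s$ is a guess for the logarithmic factor in the theorem. Its parameters are
\[ \eta_\alpha=\sqrt{s/m}\leq\frac16\qquad\text{and}\qquad\theta_\alpha=\frac1{3s}. \]
\begin{itemize}
\item[--] The account is \textsl{opened} at the end of the stage $\tau$ at which $a$ is played for the $m$-th time, provided that $\tau\leq me^s$.
\item[--] It is \textsl{active} at stage $t$ if it was opened before, $N_{t-1}(a)<2m$ and $t\leq me^s$.
\item[--] It \textsl{records} stage $t$ if it is active and $a_t=a$.
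\end{itemize}
At any time, let $j_\alpha\leq m$ be the number of stages it has recorded, and let $R_\alpha\in\R^A$ be the sum of the vectors $\big(U_t(b)-U_t(a)\big)_{b\in\cA}$ over those stages. The \textsl{value} of an opened account is
\[ W_\alpha=m\exp\Big(F_{\theta_\alpha}(\eta_\alpha R_\alpha)-2s-6\eta_\alpha^2j_\alpha\Big). \]
At each stage, $\sigma^*$ associates with every active account $\alpha=(a,m,s)$ the triple
\[ a_\alpha=a,\qquad w_\alpha=\eta_\alpha W_\alpha,\qquad p_\alpha=p_{\theta_\alpha}(\eta_\alpha R_\alpha), \]
and draws the action from an invariant measure of this family. At stage $t$, there are $O(\log t)$ active accounts per action, and each requires solving one monotone equation in one real variable.

\bigskip

\noindent\textbf{Proof of Theorem~\ref{TH:Conditional}:} Let $Z_t$ be the total value, at the end of stage $t$, of all accounts opened so far. We first prove that
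\begin{equation}\label{EQ:Total}
\E[Z_n]\leq2n .
\end{equation}

Consider an account $\alpha=(a,m,s)$ that is active at stage $t$ and has $x_\alpha>0$; we drop the index $\alpha$ for a moment. Put $y=\eta\sqrt t$. Since $t\leq me^s$, one has $y^2\leq se^s\leq e^{2s}$, hence $y^{2\theta}\leq e^{2/3}\leq2$. By Lemma~\ref{LM:Invariance}~iii),
\begin{equation}\label{EQ:Second}
\frac{\eta^2}2\sum_bp(b)^{1-\theta}\leq\frac{\eta^2}2\,y^{2\theta}\Big(\frac\mu y\Big)^{2\theta}\leq\eta^2\Big(1+\frac\mu y\Big)=\eta^2+\frac{\eta\mu}{\sqrt t}.
\end{equation}
If the account records stage $t$, its value is multiplied by $e^{X-6\eta^2}$, where $X$ is the increment of $F_\theta(\eta R)$. As $|X|\leq\eta$ and $6\eta^2\leq\eta$, the exponent is at most $2\eta\leq1$ in absolute value. Using $e^v\leq1+v+v^2$ for $|v|\leq1$, Lemma~\ref{LM:Smooth} and~\eqref{EQ:Second},
\[ e^{X-6\eta^2}-1\leq X-2\eta^2\leq\eta\big(\langle p,U_t\rangle-U_t(a)\big)-\eta^2+\frac{\eta\mu}{\sqrt t}. \]
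Multiply this by $x_\alpha W_\alpha$ and sum over the accounts. The first term disappears by Lemma~\ref{LM:Invariance}~i), and the last is transformed by Lemma~\ref{LM:Invariance}~ii). Given $h^{t-1}$ and $U_t$, the expected change in the total value of previously opened accounts is thus at most
\[ \sum_{\alpha\ \text{active}}W_\alpha\left(\frac{\eta_\alpha\sqrt{x_\alpha}}{\sqrt t}-\eta_\alpha^2x_\alpha\right)\leq\frac{Z_{t-1}}{4t}. \]
Let $I_t$ be the total initial value of the accounts opened at the end of stage $t$. We have shown that $\E[Z_t]\leq(1+\frac1{4t})\E[Z_{t-1}]+\E[I_t]$. Since $Z_0=0$ and $\prod_{t=\tau+1}^n(1+\frac1{4t})\leq(n/\tau)^{1/4}$,
\[ \E[Z_n]\leq\E\left[\sum_{\tau=1}^n\Big(\frac n\tau\Big)^{1/4}I_\tau\right]. \]
An account $(a,m,s)$ is opened at a stage $\tau\geq m$, and its initial value is at most $me^{-2s}$ because $F_\theta(0)\leq0$. For given $m$ and $s$, at most $e^s$ accounts are ever opened, since each requires $m$ plays of its own action within the first $me^s$ stages. Summing over powers of two,
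\[ \E[Z_n]\leq\sum_{m\leq n}m\Big(\frac nm\Big)^{1/4}\sum_se^{-s}\leq\frac{n}{(1-2^{-3/4})(e-1)}\leq2n, \]
which is~\eqref{EQ:Total}. Define $\Lambda_n=\log\max\{1,Z_n/(2n)\}$. It has the announced tail by Markov's inequality.

\medskip

Now fix an action $a$ with $N=N_n(a)\geq1$, and write $\ell(y)=\log(en/y)+\Lambda_n$ for $0<y\leq n$. The plays of $a$ split into the first one and, for each power of two $m<N$, the block of plays numbered $m+1$ to $\min\{2m,N\}$. We claim that the regret accumulated on this block against any action is at most $17\sqrt{m\ell(m)}$.

Let $s$ be the smallest power of two with $s\geq\ell(m)$; since $\ell(m)\geq1$, one has $s\leq2\ell(m)$. If $36s>m$, the regret on the block is at most $m\leq6\sqrt{ms}$. Otherwise $\alpha=(a,m,s)$ is an account. As $n\leq me^s$, it has been opened and has recorded exactly this block. From~\eqref{EQ:Sandwich}, $W_\alpha\leq Z_n\leq2ne^{\Lambda_n}$ and $\eta_\alpha^2j_\alpha\leq s$, we get
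\[ \eta_\alpha\max_bR_\alpha(b)\leq F_{\theta_\alpha}(\eta_\alpha R_\alpha)+3s\leq\log\frac{Z_n}m+11s\leq12s . \]
In both cases the regret on the block is at most $12\sqrt{ms}\leq17\sqrt{m\ell(m)}$, as claimed.

The mapping $y\mapsto y\ell(y)$ is non-decreasing on $(0,n]$, and $\ell(2^{-j}N)\leq(1+j\log2)\ell(N)$. Adding the blocks from the largest to the smallest,
\[ \rho_n(a)\leq1+17\sqrt{N\ell(N)}\sum_{j\geq0}2^{-j/2}\sqrt{1+j\log2}. \]
By Jensen's inequality, the series is at most $(2+\sqrt2)\sqrt{1+(1+\sqrt2)\log2}\leq5.6$. As $N\ell(N)\geq1$, the result follows. \qed

\section{Minimax rates}\label{SE:Minimax}

\subsection{Symmetric norms of conditional regrets}

A norm $\cN$ on $\R^A$ is \textsl{symmetric} if it is invariant under permutations of the coordinates and changes of their signs. Such a norm is non-decreasing in each coordinate on $\R_+^A$. We study
\[ V_n(\cN)=\inf_\sigma\sup_\tau\ \E_{\sigma,\tau}\big[\cN(\rho_n)\big], \]
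where the strategies $\sigma$ of the player and $\tau$ of Nature may depend on $n$ and $\cN$.

Let $d=\min\{n,A\}$ and let $\one_d$ be a vector with $d$ coordinates equal to $1$ and the others to $0$. Let $\psi_n(0)=0$ and $\psi_n(N)=\min\big\{N,\sqrt{N\log(en/N)}\big\}$ for $0<N\leq n$; note that $\psi_n$ is non-decreasing and at most $\sqrt n$. Define
\[ \beta_n(\cN)=\frac nd\,\cN(\one_d)\qquad\text{and}\qquad\gamma_n(\cN)=\max\ \cN\big(\psi_n(N_1),\ldots,\psi_n(N_A)\big), \]
the maximum being over non-negative integers with $N_1+\cdots+N_A\leq n$.

\begin{theorem}\label{TH:Minimax}
There exists a universal constant $c>0$ such that, for every $A\geq2$, every $n\geq1$ and every symmetric norm $\cN$,
\[ c\min\big\{\beta_n(\cN),\gamma_n(\cN)\big\}\leq V_n(\cN)\leq\min\big\{2\beta_n(\cN),142\gamma_n(\cN)\big\}. \]
The two upper bounds are guaranteed, respectively, by cycling through the actions and by $\sigma^*$. At every stage $n\geq A^2$, the strategy $\sigma^*$ is minimax optimal up to a universal constant for all symmetric norms simultaneously.
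\end{theorem}
\textbf{Proof of the upper bounds:} Cycling uses $d$ actions, each at most $\lceil n/A\rceil\leq2n/d$ times. As $\rho_n(a)\leq N_n(a)$, it guarantees $2\beta_n(\cN)$.

Under $\sigma^*$, the same inequality and Theorem~\ref{TH:Conditional} give $\rho_n(a)\leq100\sqrt{1+\Lambda_n}\,\psi_n(N_n(a))$ for every $a$. Since $\E[\Lambda_n]\leq1$, we get $\E[\cN(\rho_n)]\leq100\sqrt2\,\gamma_n(\cN)$.

If $n\geq A^2$, then $\gamma_n(\cN)\leq\sqrt n\,\cN(\one_A)\leq\beta_n(\cN)$. So the last assertion follows from the lower bound, which is proved in the next subsection. \qed

\subsection{Strategies of Nature}

We normalize the norm so that $\cN(\one_1)=1$, and write $\beta_n$, $\gamma_n$ and $V_n$ for short. In both strategies of Nature below, each action has at each stage one of three statuses, determined by the past:
\begin{itemize}
\item[--] a \textsl{dead} action pays $0$, and remains dead afterwards;
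\item[--] a \textsl{steady} action pays $3/4$;
\item[--] a \textsl{noisy} action pays $3/4\pm1/4$, with a fresh independent fair sign.
\end{itemize}
Steady and noisy actions are \textsl{alive}. A stage is \textsl{wasted} if the player chooses a dead action, and $D$ denotes the number of wasted stages up to $n$.

\begin{lemma}\label{LM:Waste}
Assume that on every history some action is steady at all $n$ stages. If $\E[D]\geq n/16$, then $\E[\cN(\rho_n)]\geq3\beta_n/64$.
\end{lemma}
\textbf{Proof:} The vector $\rho_n$ is supported on $d$ coordinates. Averaging over their permutations gives $\cN(\rho_n)\geq\cN(\one_d)\|\rho_n\|_1/d=\beta_n\|\rho_n\|_1/n$. Comparing every action with the one that stays steady,
\[ \|\rho_n\|_1\geq\sum_{t=1}^n\Big(\frac34-U_t(a_t)\Big), \]
and the right side has expectation $\frac34\E[D]$. \qed

\begin{lemma}\label{LM:Two}
One has $V_n\geq\min\{3\beta_n/64,\ \sqrt n/80\}$.
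\end{lemma}
\textbf{Proof:} Let action $1$ be steady, action $2$ be noisy with signs $\xi_t$, and all others be dead. By Lemma~\ref{LM:Waste}, we may assume that $\E[D]<n/16$. The martingale
\[ S_n=\sum_{t=1}^n\xi_t\big(\one\{a_t=1\}-\one\{a_t=2\}\big) \]
satisfies $\rho_n(1)+\rho_n(2)\geq S_n^+/4$, so $\E[\cN(\rho_n)]\geq\E|S_n|/16$. Moreover $\E[S_n^2]=n-\E[D]\geq n/2$ and $\E[S_n^4]\leq\sum_{t\leq n}(6(t-1)+1)\leq3n^2$. By H\"older's inequality, $\E|S_n|\geq\E[S_n^2]^{3/2}\,\E[S_n^4]^{-1/2}\geq\sqrt n/5$. \qed

The second strategy forces the player to use many actions a few times, then fewer actions more often, and so on. Let $h_0$ be the universal integer of Lemma~\ref{LM:Walks} in the Appendix, and set
\[ k_j=256^j,\qquad J=\{j\in\N\,;\ j\geq h_0,\ k_j\leq A\},\qquad y_j(m)=\sqrt{m\min\{m,j\}} . \]
A \textsl{schedule} is a family $\bfm=(m_j)_{j\in J}$ of integers, each equal to $0$ or at least $h_0$, such that $\sum_j4k_jm_j\leq n$. Fix disjoint sets of coordinates $E_j$, for $j\in J$, with $|E_j|=k_j/128$. Let $v(\bfm)\in\R^A$ be equal to $y_j(m_j)$ on each $E_j$ and to $0$ elsewhere. Finally, let $G$ be the maximum of $\cN(v(\bfm))$ over all schedules, with $G=0$ if $J$ is empty.

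\begin{lemma}\label{LM:Schedule}
There is a universal constant $C$ such that $\gamma_n\leq C(G+\sqrt n)$.
\end{lemma}
\textbf{Proof:} Take integers $N_1\geq\cdots\geq N_A\geq0$ with sum at most $n$, and put $N_i=0$ for $i>A$. Let $i_j=8h_0k_j$ and $m_j=h_0N_{i_j}$. Then
\[ 4k_jm_j=\frac{i_j}2N_{i_j}\leq\sum_{i_j/2<i\leq i_j}N_i . \]
These ranges of indices are disjoint, so $\bfm=(m_j)_{j\in J}$ is a schedule.

We split the coordinates $i\leq A$ of the vector $(\psi_n(N_i))_i$ into three classes. The first consists of those with $i<i_{h_0}$. They contribute at most $i_{h_0}\sqrt n$ to the norm. The second consists of the other ones with $N_i\leq n/i^4$. They contribute at most $\sqrt n\sum_{i\geq1}i^{-2}\sqrt{1+4\log i}$.

Each remaining coordinate satisfies $i_j\leq i<i_{j+1}$ for some $j\in J$. Then $N_i\leq m_j$ and $\log(en/N_i)\leq1+4\log i_{j+1}\leq C_1j$ for a universal $C_1\geq1$, so $\psi_n(N_i)\leq\sqrt{C_1}\,y_j(m_j)$. For each $j$, there are at most $i_{j+1}=2^{18}h_0|E_j|$ such coordinates. This third part of the vector is therefore a sum of $2^{18}h_0$ non-negative vectors, each dominated by a permutation of $\sqrt{C_1}\,v(\bfm)$. Its norm is at most $2^{18}h_0\sqrt{C_1}\,G$. \qed

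\begin{lemma}\label{LM:Phases}
One has $V_n\geq\min\{3\beta_n/64,\ G/256\}$.
\end{lemma}
\textbf{Proof:} Assume that $G>0$ and let $\bfm$ be a schedule attaining it. Nature plays one \textsl{phase} for each $j$ with $m_j>0$, in decreasing order of $j$.

At the start of phase $j$, she selects $k_j$ actions that are alive and have been steady at all earlier stages, and kills all the others. She makes half of the selected actions noisy and keeps the other half steady. The phase lasts $4k_jm_j$ stages. An action is killed right after its $32m_j$-th play within the phase. At most $k_j/8$ actions die in this way, so at least $3k_j/8$ steady actions and $3k_j/8$ noisy actions survive the phase. In particular the next phase, which needs at most $k_j/256$ actions, can start. After the last phase, Nature keeps one surviving steady action and kills the others.

Lemma~\ref{LM:Waste} applies, so we may assume that $\E[D]<n/16$. Then $D\leq n/8$ with probability at least $1/2$.

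\medskip

\textsl{Most actions have a lucky competitor.} Consider phase $j$, conditionally on the history before it. Write $k=k_j$, $m=m_j$ and $y=y_j(m_j)$. The signs of a stage are independent of the past and of the action played at that stage. So the law of the play is unchanged if we generate them as follows. Draw in advance independent fair signs $\xi_r^{a,b}$, for $a\in\cA$, $r\geq1$ and $b$ noisy at the start of the phase, and use the signs $(\xi_r^{a,b})_b$ when $a$ is played for the $r$-th time in the phase. Put $S_r^{a,b}=\xi_1^{a,b}+\cdots+\xi_r^{a,b}$, and $S_r^{a,a}=0$ if $a$ is steady.

Given a set $\cS$ of at least $3k/8$ noisy actions, say that a selected action $a$ is \textsl{beaten by $\cS$} if there exists $b\in\cS\setminus\{a\}$ such that
\[ S_r^{a,b}-S_r^{a,a}\geq y/8\qquad\text{for all }m\leq r\leq32m . \]
For fixed $\cS$, these events are independent across $a$. By Lemma~\ref{LM:Walks}, each fails with probability at most $2^{-128}$. There are at most $2^{k/2}$ sets $\cS$ and at most $2^k$ sets of $k/64$ selected actions. Hence the probability that some $\cS$ leaves $k/64$ or more selected actions unbeaten is at most
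\[ 2^{k/2}\,2^k\,2^{-128k/64}=2^{-k/2}. \]
This covers in particular the set of noisy survivors, although that set depends on the play. Summing over phases, the following holds with probability at least $3/4$: in every phase $j$, fewer than $k_j/64$ selected actions are unbeaten by the noisy survivors. From now on we work on the intersection of this event with $\{D\leq n/8\}$, which has probability at least $1/4$.

\medskip

\textsl{Regret created by one phase.} Call a phase \textsl{spoiled} if more than half of its stages are wasted. In a phase that is not spoiled, alive actions are played at least $2km$ times. Those played fewer than $m$ times account for at most $km$ of these plays, and no action accounts for more than $32m$. So at least $k/32$ actions are played, while alive, between $m$ and $32m$ times in the phase. Discard the unbeaten ones and the at most $k/256$ that Nature keeps alive after the phase. At least $k/128$ actions remain.

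Let $a$ be one of them, and let $b$ be a noisy survivor that beats it. Before the phase both were steady, so those stages contribute $0$ to $R_n^a(b)$. The plays of $a$ made in the phase while it is alive contribute at least $y/32$. All later plays of $a$ pay $0$, so their contribution is non-negative. Hence $\rho_n(a)\geq y/32$.

These actions are dead in later phases, so different phases provide different actions. Let $\bfm'$ coincide with $\bfm$ on the spoiled phases and be $0$ elsewhere. We have proved that
\[ \cN(\rho_n)\geq\frac1{32}\,\cN\big(v(\bfm)-v(\bfm')\big). \]

\medskip

\textsl{Spoiled phases weigh little.} Their total length is at most $2D\leq n/4$, so $4\bfm'$ is a schedule. Since $y_j(4m)\geq2y_j(m)$, the definition of $G$ gives $\cN(v(\bfm'))\leq G/2$. By the triangle inequality, $\cN(\rho_n)\geq G/64$ on an event of probability at least $1/4$. \qed

\noindent\textbf{Proof of the lower bound in Theorem~\ref{TH:Minimax}:} Lemmas~\ref{LM:Two} and~\ref{LM:Phases} give
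\[ V_n\geq\frac1{256}\min\big\{\beta_n,\max\{\sqrt n,G\}\big\}, \]
and Lemma~\ref{LM:Schedule} gives $\max\{\sqrt n,G\}\geq\gamma_n/(2C)$. \qed

The constant $c$ obtained in this way is very small, and we made no attempt to improve it. For internal regret, Lemma~\ref{LM:Two} suffices.

\subsection{From internal to swap regret}

For $1\leq k\leq A$, the \textsl{$k$-swap regret} is the maximum of $\sum_{t\leq n}\big(U_t(\phi(a_t))-U_t(a_t)\big)$ over the mappings $\phi:\cA\to\cA$ that move at most $k$ actions. It equals the sum of the $k$ largest coordinates of $\rho_n$, so it is a symmetric norm of $\rho_n$.

\begin{corollary}\label{CR:Rates}
Let $A\geq2$ and $n\geq1$. Up to universal multiplicative constants,
\begin{itemize}
\item[i)] the minimax internal regret is $\min\big\{\lceil n/A\rceil,\sqrt n\big\}$;
\item[ii)] the minimax $k$-swap regret is $\min\big\{n,\ k\lceil n/A\rceil,\ \sqrt{nk\log(ek)}\big\}$;
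\item[iii)] if $n\geq A^2$, then $V_n(\|\cdot\|_p)$ is $A^{1/p-1/2}\sqrt{n\log A}$ for $1\leq p\leq2$, and lies between $\sqrt n$ and $\sqrt{np/(p-2)}$ for $2<p<\infty$.
\end{itemize}
Moreover, the expected $k$-swap regret of $\sigma^*$ is at most $142\sqrt{nk\log(ek)}$ for all $k$ and $n$.
\end{corollary}
\textbf{Proof:} The mapping $N\mapsto N\log(en/N)$ is concave and non-decreasing on $[0,n]$. So any $k$ non-negative integers with sum at most $n$ satisfy
\begin{equation}\label{EQ:Entropy}
\sum_{i=1}^k\psi_n(N_i)^2\leq n\log(ek).
\end{equation}
For the norm of point ii), this gives $\gamma_n\leq\min\{n,\sqrt{nk\log(ek)}\}$, hence the last assertion. The reverse inequality holds up to a factor $2$: take $k$ counts equal to $\lfloor n/k\rfloor$ if $n\geq k$, and $n$ counts equal to $1$ otherwise. Also, $\beta_n=n\min\{k,d\}/d$ is within a factor $2$ of $\min\{n,k\lceil n/A\rceil\}$. This proves ii), and i) is the case $k=1$.

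For $p\leq2$, one has $A^{1/p-1}\|\cdot\|_1\leq\|\cdot\|_p\leq A^{1/p-1/2}\|\cdot\|_2$. The lower bound then follows from ii) and the upper bound from~\eqref{EQ:Entropy}, both with $k=A$. For $p>2$, the lower bound follows from i). For the upper bound, note that $f^{\kappa}\log(e/f)\leq1/\kappa$ for $f,\kappa\in(0,1]$. With $f=N_i/n$ and $\kappa=1-2/p$, this gives
\[ \psi_n(N_i)^p\leq\frac{N_i}n\left(\frac{np}{p-2}\right)^{p/2}, \]
and it remains to sum over $i$. \qed

Thus the minimax $\ell_p$ norm of conditional regrets is $O(\sqrt n)$ uniformly in $A$ if and only if $p>2$.

\begin{remark}
In a procedure in law, $\one\{a_t=a\}$ is replaced in the definition of regret by the weight that the player's mixed action gives to $a$. Our upper bounds on $\E[\cN(\rho_n)]$ carry over to that model. Indeed, given a strategy $\sigma$, let the player choose at stage $t$ the law of $a_t$ when $\sigma$ faces the fixed sequence $U_1,\ldots,U_{t-1}$. The resulting regret matrix is the expectation of the regret matrix of $\sigma$, and Jensen's inequality applies. Our lower bounds are not claimed in that model. Dagan, Daskalakis, Fishelson \& Golowich~\cite{DDFG24} and Peng \& Rubinstein~\cite{PR24} have shown that swap regret can be sublinear there even when $n$ is much smaller than $A$.
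\end{remark}

\section{Using conditional regret to get calibration and equilibria}\label{SE:Applications}

\subsection{Calibration with respect to an arbitrary grid}

Let $\Omega$ be a finite set and $\{p[\ell]\,;\ \ell\in\cL\}$ a finite grid of $\Delta(\Omega)\subset\R^\Omega$, endowed with the Euclidean norm. At each stage the player announces a point of the grid and Nature chooses $\omega_t\in\Omega$, identified with a vertex of $\Delta(\Omega)$. Let $\overline\omega_n[\ell]$ be the average outcome over the $N_n(\ell)$ stages where $p[\ell]$ was announced, and let
\[ K_n(\ell)=\big\|\overline\omega_n[\ell]-p[\ell]\big\|^2-\min_{\ell'\in\cL}\big\|\overline\omega_n[\ell]-p[\ell']\big\|^2, \]
with $K_n(\ell)=0$ if $N_n(\ell)=0$. Perchet~\cite[Theorem~4.3]{Per13} bounds the expectation of $\max_\ell N_n(\ell)K_n(\ell)/n$ by $6\sqrt{\log|\cL|/n}$. The same reduction, which goes back to Foster \& Vohra, now gives bounds that depend neither on the grid nor on $\Omega$.

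\begin{corollary}
For every finite grid, there is a strategy such that, against every strategy of Nature and for every $n$,
\[ \E\left[\max_{\ell\in\cL}\frac{N_n(\ell)}nK_n(\ell)\right]\leq\frac7{\sqrt n}. \]
There is also a strategy such that, for every $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every forecast that has been used satisfies
\[ K_n(\ell)\leq200\sqrt{\frac1{N_n(\ell)}\log\frac{en}{\delta N_n(\ell)}} . \]
\end{corollary}
\textbf{Proof:} Take $\cA=\cL$ and $U_t(\ell)=1-\|\omega_t-p[\ell]\|^2/2\in[0,1]$. The difference $U_t(\ell')-U_t(\ell)$ is affine in $\omega_t$, so $\rho_n(\ell)=N_n(\ell)K_n(\ell)/2$. Apply Theorems~\ref{TH:Internal} and~\ref{TH:Conditional}. \qed

\subsection{Correlated equilibria}

Consider a finite game with $I$ players and payoffs in $[0,1]$, played repeatedly with observed actions. Let $q_n$ be the empirical distribution of action profiles after $n$ stages, viewed as a device that recommends an action to each player.

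\begin{corollary}
Assume that every player follows $\sigma^*$. For every $n$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. If $q_n$ recommends an action to a player with probability $f>0$, then his gain from the best deviation, conditionally on this recommendation, is at most
\[ 100\sqrt{\frac1{nf}\log\frac{eI}{\delta f}} . \]
\end{corollary}
\textbf{Proof:} For a given player, let $U_t(b)$ be his payoff from $b$ against the actions of the others at stage $t$. The conditional gain at $a$ is $\rho_n(a)/N_n(a)$, and $N_n(a)=nf$. Apply Theorem~\ref{TH:Conditional} to each player with $u=\log(I/\delta)$. \qed

\section{Appendix}

\subsection{A probability lemma}

\begin{lemma}\label{LM:Walks}
There exists an integer $h_0\geq1$ with the following property. Let $j,m\geq h_0$ be integers, $k=256^j$ and $y=\sqrt{m\min\{m,j\}}$. Let $S^1,\ldots,S^{k/4}$ be independent simple random walks started at $0$, and let $S^0$ be either another such walk or identically $0$. With probability at least $1-2^{-128}$, there exists $i\geq1$ such that
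\[ S_r^i-S_r^0\geq y/8\qquad\text{for all }m\leq r\leq32m . \]
\end{lemma}
\textbf{Proof:} Put $h=\min\{m,j\}$ and let $S$ be a simple random walk. By Hoeffding's maximal inequality,
\begin{equation}\label{EQ:Maximal}
\P\Big(\max_{r\leq32m}S_r\geq y/10\Big)\leq e^{-h/6400}.
\end{equation}
For any $L\geq1$, one has $\E[S_L^2]=L$ and $\E[S_L^4]\leq3L^2$. The Paley--Zygmund inequality and symmetry give $\P(S_L\geq\sqrt L/2)\geq3/32\geq1/16$. Cut the first $m$ steps into $h$ blocks, each of length at least $m/(2h)$, and apply this to each block. We obtain
\[ \P\big(S_m\geq y/\sqrt8\big)\geq16^{-h}\geq k^{-1/2}. \]
Assume that $h_0\geq6400$, and apply~\eqref{EQ:Maximal} to the opposite of the increments after step $m$. Each walk $S^i$ with $i\geq1$ then stays above $y/\sqrt8-y/10$ on $[m,32m]$ with probability at least $k^{-1/2}/2$. The probability that none of the $k/4$ walks does so is at most $e^{-\sqrt k/8}$.

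By~\eqref{EQ:Maximal}, $S^0$ stays below $y/10$ up to step $32m$, except with probability at most $e^{-h/6400}$. Since $1/\sqrt8-1/5\geq1/8$, the conclusion fails with probability at most
\[ e^{-h_0/6400}+e^{-16^{h_0}/8}, \]
which is below $2^{-128}$ when $h_0$ is large enough. \qed

\end{document}
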